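# Description Length Bounds the VLSI Energy of Multiplication by a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chip that multiplies vectors by a fixed $N\times N$ binary matrix $M$ may contain tables of any size, and its idle parts use no switching energy. We show that its energy is nevertheless bounded below in terms of the description length $K(M)$, for every $M$. We work in the fully parallel Thompson model, with uniform inputs and polynomially many clock cycles. Up to polylogarithmic factors, the energy per vector is at least $K(M)$ in two dimensions and $K(M)^{5/6}$ in three. This holds for every algorithm, every placement of the pins, and every number of vectors processed together. Both exponents are optimal, the second when $N$ vectors are processed together. For random matrices with $Z$ expected ones, where $CN\le Z\le N^2/2$ and $C$ is a constant, the optimal planar energy is $N\sqrt Z$ up to polylogarithmic factors. We also prove a version for circuits that approximate a real matrix in mean square.

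## I. Introduction

Encoding a linear code, computing a syndrome and evaluating a layer of a trained neural network all involve a matrix that is known before the chip is built. Blake [1] studies multiplication by such a matrix in the two- and three-dimensional Thompson models. When each row and column has boundedly many nonzero entries, he obtains energy $\tilde O(N^{3/2})$ in two dimensions and, under a folding assumption, $\tilde O(N^{4/3})$ in three. He leaves unbounded degree open. Behind this lies a more basic question: how much energy does a given matrix need when the designer may use any algorithm?

Counting circuits does not answer it. Energy is spent only where signals change, so a chip can be huge and use a different small part of itself for each input. A table of $K$ arbitrary bits can be read with energy about $K^{1/d}$ in $d$ dimensions. A chip can also share work among a batch of vectors, as fast matrix multiplication does.

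We determine how much these methods can save, relative to description length, for linear maps. The table gives our lower bounds on energy per vector. It omits polylogarithmic factors and assumes polynomially many clock cycles.

| Matrix | Two dimensions | Three dimensions |
|---|---|---|
| Every $M$ | $K(M)$ | $K(M)^{5/6}$ |
| Uniformly random | $N^2$ (tight) | $N^{5/3}$ (tight for batches of $N$) |
| Random, $Z$ expected ones, $CN\le Z\le N^2/2$ | $NZ^{1/2}$ (tight) | $NZ^{1/3}$ |

Thus a planar chip pays for every incompressible bit of its matrix on every vector. In three dimensions batching can give a polynomial saving, and the saving obtained from fast matrix multiplication is the largest possible.

**Note:** The symbol $\tilde O$ hides powers of $\log N$. Logarithms are binary unless written $\ln$. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

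## II. Paper Outline

Section III reviews earlier work. Section IV defines the model, and Section V states the theorems. Section VI cuts a circuit into boxes, and Section VII proves the Interface Lemma, our main tool. Sections VIII and IX derive the lower bounds for general and sparse matrices. Section X gives the upper bounds, and Section XI treats approximate computation.

## III. Prior Work

The circuit model and the method of cutting a layout are due to Thompson [2]. Switching energy is studied in [3]. Grover [4] and Blake and Kschischang [5] bound the energy of coding circuits using randomly shifted grids, which we also use. Kalachev [6] and Efimov [7] show that arbitrary Boolean functions have planar and spatial circuits whose activity is polynomially smaller than their truth tables. Linearity is therefore essential to our bounds.

When the matrix is an input, Savage [8] proves area-time bounds for the matrix product. Gianinazzi et al. [9] find its planar energy to be $\Theta(N^3)$ for a prescribed data layout. Their hard instance is a permutation matrix, which is easy once the matrix is fixed and the pins may be placed freely. Stout [10] multiplies matrices in $O(N^{2/3})$ steps on a three-dimensional mesh. Our three-dimensional upper bound is his algorithm. What is new there is its optimality against arbitrary preprocessing.

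For neural network layers, Šíma and Cabessa [11] bound the memory traffic of implementations of the standard algorithm. Chips with hard-wired weights are discussed in [12]. In the random-access model, the hardness of matrix-vector products after preprocessing is a conjecture [13]. Nearly quadratic bounds over $\mathbb F_2$ are known when very little extra storage is allowed [14]. We know of no earlier bound of our kind that allows unlimited storage and batching.

We borrow nested bases from hierarchical matrices [15], and the use of the chain rule for direct sums from information complexity [16]. Section XI uses the noise operator [17], the telescoping identity for exponential weights [18], and Maurey's sampling argument [19].

## IV. The Thompson Model with a Hard-Wired Matrix

**Definition 1.** Let $d\in\{2,3\}$. A *circuit* occupies finitely many cells of $\mathbb Z^d$.

1. Each cell is a wire cell or a gate, of one of finitely many types. Wire crossings are allowed. A face between two cells carries one bit in a fixed direction.
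2. A gate takes one clock cycle. A wire is a tree and delivers its bit within the cycle.
3. Each input bit enters at one *pin* in cycle 1. Each output bit is read at one pin in the last cycle. Pins are distinct cells and may lie anywhere.
4. The signals in cycle 0 are arbitrary but do not depend on the input. Memories may therefore be loaded in advance.

**Definition 2.** A *toggle* is a change of the signal on a face between consecutive cycles. An *$(N,B,T,E)$-circuit* has input vectors $x_1,\dots,x_B$ and output vectors $y_1,\dots,y_B$ of $N$ bits each, and runs for a fixed number of cycles, at most $T$. On uniformly random inputs, its expected number of toggles plus its number of pins is at most $BE$. It *multiplies by* $M\in\mathbb F_2^{N\times N}$ if $y_i=Mx_i$ always holds for all $i$.

Thus $E\ge 2N$ bounds the energy per vector, and the size of the circuit is unrestricted. Apart from the charge for pins, $BE$ can be taken to be at most a constant times the energy $qVT$ of [1], where $V$ is the volume and $q$ the activity factor. Our upper bounds hold even for $VT$.

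Throughout, put
$$\ell=\log(2NT),\qquad \gamma=\frac{2d}{d+2}.$$
So $\gamma=1$ in two dimensions and $\gamma=6/5$ in three. Let $K(M)$ be the Kolmogorov complexity of $M$, the length of a shortest program that prints it.

## V. Main Theorems and Proof Outline

**Theorem 3.** If an $(N,B,T,E)$-circuit multiplies by $M$, then
$$K(M)\le C\ell^4E^{\gamma}.$$

In particular, in any family of $2^K$ matrices, at least half need energy $\Omega((K/\ell^4)^{1/\gamma})$ per vector.

**Theorem 4.** Fix $T$, and let $C\le\Delta\le N/2$. Let the entries of $M$ be independent and equal to 1 with probability $\Delta/N$. With probability at least $1-e^{-cN\Delta}$, every $(N,B,T,E)$-circuit that multiplies by $M$, for every $B$, satisfies
$$E\ge cN(N\Delta)^{1/d}/\ell^3.$$

**Theorem 5.** Let $M\in\mathbb F_2^{N\times N}$.

(a) If $M$ has at most $Z$ ones, where $N\le Z\le N^2$, then a planar circuit of area $\tilde O(Z)$ multiplies one vector by $M$ in $\tilde O(N/\sqrt Z)$ cycles. Its energy is $\tilde O(N\sqrt Z)$.

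(b) (Following [10].) A three-dimensional circuit of volume $\tilde O(N^2)$ multiplies $N$ vectors by $M$ in $\tilde O(N^{2/3})$ cycles. Its energy per vector is $\tilde O(N^{5/3})$.

Most matrices have $K(M)\ge N^2-2$, so Theorem 5 shows that $\gamma$ cannot be lowered in either dimension.

For the last theorem, write bits as $\pm1$. The *linear part* of a circuit at vector $i$ is the real matrix $L_i=\mathbb E[y_ix_i^{\mathsf T}]$. Its rows have norm at most 1.

**Theorem 6.** Given $d,N,T,E$ and $0<\epsilon<1$, there is a list of real matrices, of logarithmic size at most $C(\ell/\epsilon)^CE^\gamma$, with the following property. In every $(N,B,T,E)$-circuit, whatever it computes, all but $\epsilon B$ of the matrices $L_i$ are within $\epsilon\sqrt N$ of a member of the list.

Here the *logarithmic size* of a list is the logarithm of its number of members.

**Proof outline:** A box of side $s$ that exchanges $r$ bits with the rest of the chip accounts for about $rs$ units of energy. We have two ways to describe its part of the matrix. We can record its hardware, using about $s^d$ bits. Or we can describe its sub-boxes and record how they are coupled. The coupling is linear and has low rank, so it takes about $r^2$ bits. In the plane, $\min(s^2,r^2)\le rs$, so the energy pays for the cheaper description.

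The difficulty is that the hardware of a box does not determine its part of the matrix. The box may consult remote tables through nonlinear messages that mix many vectors of the batch. The Interface Lemma handles this.

## VI. Cutting a Circuit into Boxes

Fix a power of two $S\le2N$. Tile $\mathbb Z^d$ by cubes of side $S$, and subdivide them dyadically down to side 1. A *box* is one of these cubes that contains a pin. We write $s=s(Q)$ for the side of a box $Q$. Boxes of equal side form a *level*, and there are $O(\ell)$ levels.

Vector $i$ *meets* $Q$ if a pin of $x_i$ or $y_i$ lies in $Q$. Superscripts $Q$ and $\bar Q$ denote restriction to the pins inside and outside $Q$.

The *blueprint* of $Q$ lists the number of cycles, the cells of $Q$, and the initial signals on their faces. For each pin it also lists the coordinate and the vector, numbering only the vectors that meet $Q$.

The *transcript* $\pi$ of $Q$ is the list of toggles on its boundary, if there are at most $s^d$ of them. Otherwise it is a flag followed by the values of all pins in $Q$. A blueprint and a transcript each take $O(\ell s^d)$ bits.

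**Lemma 7.**

(a) The blueprint, $\pi$ and $x^Q$ determine $y^Q$. The blueprint and $\pi$ determine a set $\mathcal X_\pi$ containing $x^Q$, such that replacing $x^Q$ by any member of $\mathcal X_\pi$ changes neither $\pi$ nor any signal on or outside the boundary of $Q$. Both $y^Q$ and $\mathcal X_\pi$ are computable from these data.

(b) There are probability distributions $q$ on transcripts, computable from the blueprints and $S$, and a translate of the tiling, such that $b(Q)=\mathbb E\log(1/q(\pi))$ satisfies
$$\sum_Q s(Q)\,b(Q)=O(\ell^2BE). \tag{1}$$
Moreover, $1/(2S)\le b(Q)\le O(\ell s^d)$.

*Proof:* (a) A flagged transcript contains $x^Q$ and $y^Q$, and we take $\mathcal X_\pi=\{x^Q\}$. Any other transcript gives all boundary signals. Simulate the box with the incoming signals, and let $\mathcal X_\pi$ consist of the inputs that produce the listed outgoing signals. Such an inside run, joined to the original outside run, obeys the rule of every cell. It is therefore the run on the new input.

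(b) Give the empty transcript probability $1-1/(2S)$. Encode the others in a prefix-free code of length $O(\ell\min(t,s^d))$, where $t$ is the number of boundary toggles. Give a word of length $n$ probability $2^{-n}/(2S)$, and put any remaining mass on a dummy symbol. Then $b(Q)\le 1/S+O(\ell)\,\mathbb Et$, and the last assertion holds.

Translate the tiling uniformly at random modulo $S$. A face lies between two cubes of side $s$ with probability $1/s$. Each level has at most $2NB\le BE$ boxes. So each level contributes $O(\ell BE)$ to (1) on average. ∎

Part (a) has a consequence that we use later. Given $\pi$, the input $x^Q$ is uniform on $\mathcal X_\pi$ and independent of $x^{\bar Q}$. Given all transcripts of one level, the inputs of its boxes are independent, with these same distributions.

## VII. The Main Technical Result: The Interface Lemma

Fix a box $Q$ and a vector $i$ meeting it. The pins of that vector define three submatrices of $M$:

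- $D_i$, from inputs inside $Q$ to outputs inside $Q$;
- $F_i$, from inputs outside to outputs inside;
- $G_i$, from inputs inside to outputs outside.

Let $U_i$ be the column space of $F_i$, and $V_i$ the row space of $G_i$. We call $(D_i,U_i,V_i)$ the *interface* of $Q$ for vector $i$.

**Lemma 8 (Interface Lemma).** Suppose the circuit multiplies by $M$. There are numbers $r_i=r_i(Q)\ge0$, with $\sum_ir_i\le3b(Q)$, such that for each $i$ meeting $Q$:

(a) $F_i$ and $G_i$ have rank at most $r_i$;

(b) some matrix $D_i^0$ with $\operatorname{rank}(D_i-D_i^0)\le r_i$ has a description of $O(\ell s^d)$ bits;

(c) the interface has a description of $O(\ell s^d+r_i^2)$ bits.

*Proof:* Write $b=b(Q)$.

*Step 1: One transcript reveals most of the box.* The entropy of $\pi$ is at most $b$, so some transcript $\pi_0$ has probability at least $2^{-b}$. Hence $\mathcal X_{\pi_0}$ has density at least $2^{-b}$. Let $X_i$ be the span of the $i$th components of differences of members of $\mathcal X_{\pi_0}$. Let $\kappa_i$ be its codimension. Since $\mathcal X_{\pi_0}$ lies in a coset of $\bigoplus_iX_i$, we have $\sum_i\kappa_i\le b$.

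Take an input with transcript $\pi_0$, and vary $x^Q$ within $\mathcal X_{\pi_0}$. The outside outputs do not change, so $V_i\subseteq X_i^\perp$. The inside outputs can be computed, and their differences give the restriction of $D_i$ to $X_i$. Let $D_i^0$ be the lexicographically first matrix with this restriction. The blueprint and $\pi_0$ determine all the $X_i$ and $D_i^0$. The rows of $D_i-D_i^0$ lie in $X_i^\perp$.

*Step 2: The remainder has a short code.* Put
$$w_i=y_i^Q-D_i^0x_i^Q=(D_i-D_i^0)x_i^Q+F_ix_i^{\bar Q}.$$
Each $w_i$ depends only on $x_i$, so these vectors are independent. Each is uniform on a subspace $W_i$ that contains $U_i$ and the columns of $D_i-D_i^0$.

Let $\xi$ be the coset of $x^Q$ modulo $\bigoplus_iX_i$. It has at most $2^b$ values. We can compute $w=(w_i)_i$ from $(\pi,\xi)$, the blueprint and $\pi_0$. Indeed, replace $x^Q$ by the first member of $\mathcal X_\pi$ in the coset $\xi$. This changes neither $\pi$ nor $w$, and Lemma 7(a) gives the new inside outputs.

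Let $\nu$ be the distribution of the result when this computation is applied to a transcript drawn from $q$ and an independent uniform coset. The result is taken to be 0 if the computation fails. Then $\nu$ is computable from the blueprint and $\pi_0$. In the true run $\nu(w)\ge q(\pi)2^{-b}$, so
$$\mathbb E\log(1/\nu(w))\le2b.$$

*Step 3: The code is shared among the vectors.* Put $\lambda_i=\mathbb E\log(1/\nu(w_i\mid w_{<i}))$. The chain rule gives $\sum_i\lambda_i\le2b$. By independence, we can fix a value of $w_{<i}$ such that the conditional distribution $\nu_i=\nu(\cdot\mid w_{<i})$ satisfies
$$\mathbb E_{v\in W_i}\log(1/\nu_i(v))\le\lambda_i .$$
Recording that value takes at most $s^d$ bits.

Gibbs' inequality gives $\dim W_i\le\lambda_i$. By Markov's inequality, at least two thirds of $W_i$ lies in the set
$$\{v:\nu_i(v)\ge2^{-\lceil3\lambda_i\rceil}\}.$$
This set therefore contains a basis of $W_i$. It has at most $2^{\lceil3\lambda_i\rceil}$ members, so naming the basis takes at most $\lambda_i\lceil3\lambda_i\rceil$ bits.

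Set $r_i=\kappa_i+\lambda_i$. Given $W_i$ and $X_i^\perp$, each of $U_i$, $V_i$ and $D_i-D_i^0$ is specified by at most $r_i^2$ coefficients. ∎

## VIII. The Description-Length Scaling Rule

### A. Choosing which boxes to open

Assume $E\le N^2$, since Theorem 3 is otherwise trivial. Let $S$ be the least power of two with $S\ge E^{2/(d+2)}$.

Fix a vector $i$. The boxes it meets form a tree once we add a root whose children are the boxes of side $S$. Suppose these boxes carry numbers $r(Q)\ge0$. Open the root. Whenever a node is opened, visit its children. Open a visited box if its side exceeds 1 and every child $Q'$ has $r(Q')\le s(Q')^{d/2}$. Call the other visited boxes *terminal*.

**Lemma 9.** If $\sum_Qs(Q)r(Q)\le\Lambda E$ with $\Lambda\ge1$, then
$$\sum_{Q\text{ terminal}}s(Q)^d=O(\Lambda E^\gamma),\qquad \sum_{P\text{ opened}}\Big(\sum_{Q\text{ child of }P}r(Q)\Big)^2=O(\Lambda^2E^\gamma).$$

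*Proof:* We have
$$\sum_Qr(Q)s(Q)^{d/2}\le\Lambda ES^{d/2-1}=O(\Lambda E^\gamma). \tag{2}$$
There are at most $2N\le E$ terminal boxes of side 1. Any other terminal box has a child $Q'$ with $s(Q')^d<r(Q')s(Q')^{d/2}$. So (2) gives the first bound.

In the second sum, the root contributes at most $(\Lambda E/S)^2\le\Lambda^2E^\gamma$. Every other opened box has at most $2^d$ children, each satisfying $r(Q)^2\le r(Q)s(Q)^{d/2}$. Apply (2) again. ∎

### B. Putting the matrix together

*Proof of Theorem 3:* By (1) and Lemma 8, some vector $i$ satisfies $\sum_Qs(Q)r_i(Q)=O(\ell^2E)$. Use this vector and the numbers $r_i(Q)$ to open boxes.

Record the tree, the pins in each node, and the dimensions of the interface spaces. This takes $O(N\ell^2)$ bits. Describe the interface of every terminal box by Lemma 8(c).

Now let $P$ be opened, and suppose the interfaces of its children are known. Consider the block of $M$ from the inputs of a child $Q'$ to the outputs of another child $Q$. Its columns lie in $U(Q)$ and its rows in $V(Q')$, so it takes at most $r(Q)r(Q')$ bits. These blocks and the matrices $D(Q)$ make up $D(P)$. Also,
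$$U(P)\subseteq\bigoplus_QU(Q),\qquad V(P)\subseteq\bigoplus_QV(Q),$$
where the sums run over the children. Hence the interface of $P$ takes $O((\sum_Qr(Q))^2)$ further bits.

At the root we obtain $M$. By Lemma 9 with $\Lambda=O(\ell^2)$, the total length is $O(\ell^4E^\gamma)$. ∎

## IX. Sparse Matrices of Unbounded Degree

*Proof of Theorem 4:* Let $S$ be the largest power of two with $\ell S^d\le c_1N\Delta$, for a small constant $c_1$. If there is none, the theorem follows from $E\ge2N$. By (1) and Lemma 8, some vector $i$ satisfies
$$\rho:=\sum_{s(Q)=S}r_i(Q)=O(\ell^2E/S).$$
Put $k=\lceil N/4\rceil$. It suffices to show that, with the stated probability, no circuit has $\rho\le k/2$.

We first claim that $M$ has a $k\times k$ submatrix $M'$ with $\operatorname{rank}(M'-A)\le\rho$, where $A$ is either zero or a restriction of a matrix $D_i^0$. Consider the boxes of side $S$ and the pins of vector $i$. For any collection of these boxes, the block from outside inputs to inside outputs has rank at most $\rho$, by Lemma 8(a). There are three cases.

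1. Some box has at least $N/4$ inputs and at least $N/2$ outputs. Use Lemma 8(b).
2. Some box has at least $N/4$ inputs and fewer than $N/2$ outputs. Use the collection of all other boxes.
3. Every box has fewer than $N/4$ inputs. Split the boxes into two collections with at least $N/4$ inputs each, and use one that has at least $N/2$ outputs.

This proves the claim. Given the rows and columns of $M'$, the matrix $A$ comes from a list of $2^{O(\ell S^d)}$ matrices that does not depend on $M$.

Suppose $\rho\le k/2$. Fix the rows and columns of $M'$, the matrix $A$, and the position of a largest nonsingular minor of $M'-A$. At least $k^2/4$ entries lie outside both the rows and the columns of this minor. They are determined by the other entries, and each takes its required value with probability at most $1-\Delta/N$. The union bound gives total probability at most
$$16^N\,2^{O(c_1N\Delta)}\,e^{-N\Delta/64}.$$
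This is at most $e^{-cN\Delta}$ when $c_1$ is small and $\Delta\ge C$. ∎

## X. Tight Upper Bounds

A mesh of side $h$ in two or three dimensions performs a permutation, a segmented broadcast or a segmented sum in $O(h)$ steps [21]. Our processors have polylogarithmic size, so each fits in a square or cube of polylogarithmic side. No folding assumption is needed at this precision.

### A. Two dimensions

*Proof of Theorem 5(a):* We use a random block partition, as in [20]. Put $k=\lceil Z/N\rceil$ and $g=N/k$. By the Chernoff bound, a sum of independent variables in $[0,a]$ with total mean at most $a$ is $O(a\log N)$, except with probability $N^{-4}$.

Assign the columns to $k$ groups at random. We may assume that each group has $O(g\log N)$ columns and $O(N\log N)$ ones. Then assign the rows to $k$ groups at random. We may assume that each group has $O(g\log N)$ rows and each of the $k^2$ blocks has $O(g\log^2N)$ ones.

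Give each block a mesh of side $h=\tilde O(\sqrt g)$, with a processor for each of its rows, columns and ones. Arrange the meshes in a $k\times k$ array. The computation has three stages.

1. The inputs of each column group are broadcast to its $k$ meshes over $h$ long vertical wires, in $O(h)$ steps.
2. Each mesh copies every input to the ones in its column, permutes these values into row order, and sums each row. This takes $O(h)$ steps.
3. The results in each row of meshes are added by $h$ pipelined trees of XOR gates. Each tree uses $O(\log N)$ horizontal tracks. This takes $O(h+\log N)$ steps.

The area is $\tilde O(k^2h^2)=\tilde O(Z)$, and the time is $\tilde O(h)=\tilde O(N/\sqrt Z)$. ∎

### B. Three dimensions

*Proof of Theorem 5(b):* The exponent of matrix multiplication over $\mathbb F_2$ is below $8/3$ [22]. So for some fixed power of eight $a$, two $a\times a$ block matrices can be multiplied using at most $a^{8/3}/2$ block products. Pad $N$ to a power of $a$.

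Store $M$ and the $N$ input vectors in a cubic mesh of $N^2$ processors. Divide it into $a^2$ cubic submeshes, which compute the block products recursively in $a^{2/3}/2$ rounds. A constant number of permutations per round forms the required linear combinations. Each processor stores a constant number of entries per level of recursion. The number of steps satisfies
$$t(N)\le\tfrac12a^{2/3}\,t(N/a)+O(N^{2/3}),$$
so $t(N)=O(N^{2/3})$. ∎

## XI. Approximate Computation

### A. Preliminaries

We now prove Theorem 6. We may assume $E\le N^2$ and $\epsilon\ge1/N$, since otherwise it suffices to round every entry of $L_i$. Choose $S$ as in Section VIII, and put $\eta=c\epsilon^3/\ell^2$ for a small constant $c$.

In this section $\Lambda$ denotes a fixed power of $1/\eta$ that may change between occurrences. A description is a binary string read by a fixed rule, which depends only on $d,N,T,S,\eta$. We write $\Pi_U$ and $\Pi_U^\perp$ for the orthogonal projections onto $U$ and its complement.

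Let $u$ be a standard Gaussian vector. We need three standard facts.

- **(G1)** Let $\theta$ be discrete. Let $\mu$ be the mean, and $\tau_j$ the eigenvalues of the covariance, of $u$ given $\theta$. Since Gaussians maximize entropy for a given covariance,
$$I(u;\theta)\ge\tfrac12\mathbb E\Big[\|\mu\|^2+\sum_j(\tau_j-1-\ln\tau_j)\Big].$$
- **(G2)** A centered Gaussian vector $v$ has $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. So an event of probability at most $0.02$ carries at most a quarter of $\mathbb E\|v\|^2$.
- **(G3)** Every random vector $v$ satisfies Bessel's inequality $\|\mathbb E[vu^{\mathsf T}]\|^2\le\mathbb E\|v\|^2$. This also holds when $u$ is a uniform sign vector.

### B. The Approximate Interface Lemma

Define the blocks $D_i,F_i,G_i$ as in Section VII, with $L_i$ in place of $M$.

**Lemma 10.** For each box $Q$ and each $i$ meeting it, there are a matrix $D_i^0$ and subspaces $U_i,V_i$ of dimension at most $r_i$, jointly described by $\Lambda(s^d+r_i^2)$ bits, with $\sum_ir_i\le\Lambda b(Q)$. The errors
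$$\operatorname{err}_i(Q)=\|D_i-D_i^0-\Pi_{U_i}D_i\Pi_{V_i}\|^2+\|\Pi_{U_i}^\perp F_i\|^2+\|G_i\Pi_{V_i}^\perp\|^2$$
sum to $O(\eta NB)$ over all $i$ and all boxes of any one level.

*Proof:*

*Step 1: Making the circuit almost linear.* Let $u_1,\dots,u_B$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $\psi(v)$ be $\sqrt\eta\,v$ clipped to $[-1,1]$. Take $k=\lceil\eta^{-2}\rceil$ and signs $\sigma_i^t$ for $1\le t\le k$.

Run the circuit $k$ times. Given $u$, the input bits are independent, and bit $j$ of vector $i$ in run $t$ has mean $\sigma_i^t\psi(u_{ij})$. Each run, taken alone, has uniform inputs. Put
$$\hat y_i=\frac1{k\sqrt\eta}\sum_t\sigma_i^ty_i^t,\qquad e_i=\hat y_i-L_iu_i.$$

First choose the signs at random. Given $u$, each coordinate of $\hat y_i$ has variance at most $1/(k\eta)\le\eta$. To find its conditional mean, expand the output bit as a multilinear polynomial in the inputs. Averaging over the signs keeps only the monomials of odd degree in $x_i$ and even degree in every other vector.

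The monomials of degree one give $L_i\psi(u_i)/\sqrt\eta$. This differs from $L_iu_i$ by at most $3\eta$ per coordinate in mean square. The remaining terms are orthogonal and have degree at least three, so they contribute at most $\eta^2$. We can therefore fix the signs so that
$$\sum_i\mathbb E\|e_i\|^2=O(\eta NB). \tag{3}$$

Add the signs of the vectors meeting $Q$ to its blueprint. Let $\theta$ be the tuple of its $k$ transcripts, whose entropy is at most $kb$, where $b=b(Q)$. Call $u^Q$ and the $k$ inputs of $Q$ its *inside variables*.

By Lemma 7(a), given $\theta$, the inside variables are independent of the outside ones. Their conditional distribution, and $\hat y^Q$ as a function of them, are determined by the blueprint and $\theta$. Given the collection $\Theta$ of all transcripts of a level, its boxes are independent, with these same distributions.

*Step 2: The input side.* Let $\Sigma_i=\operatorname{Cov}(u_i^Q\mid\theta)$, and let $V_i$ be the span of its eigenvectors with eigenvalue below $1/2$. Put
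$$D_i^0=\operatorname{Cov}(\hat y_i^Q,u_i^Q\mid\theta)\,\Sigma_i^{-1}\Pi_{V_i}^\perp,\qquad
\alpha_Q(\theta)=\sum_i\Big(\|D_i^0-D_i\Pi_{V_i}^\perp\|^2+\|G_i\Pi_{V_i}^\perp\|^2\Big).$$
The vectors $u_i^Q$ are independent, so $\sum_iI(u_i^Q;\theta)\le kb$. By (G1), $\mathbb E\sum_i\dim V_i=O(kb)$.

Condition on $\Theta$, and regress $e_i$ linearly on $\Pi_{V_i}^\perp u_i^Q$. By the independence of the boxes, the coefficient matrix is $D_i^0-D_i\Pi_{V_i}^\perp$ in the inside rows and $-G_i\Pi_{V_i}^\perp$ in the outside rows. The explained variance is at least half the squared norm of this matrix.

Regressors from different boxes are independent, so their explained variances sum to at most $\mathbb E[\|e_i\|^2\mid\Theta]$. By (3), $\sum_Q\mathbb E\alpha_Q=O(\eta NB)$ on each level.

For each box, fix a value $\theta_0$ at which both $\alpha_Q$ and $\sum_i\dim V_i$ are at most three times their means. From now on, $V_i$ and $D_i^0$ are those given by $\theta_0$. Together they are described by $\Lambda s^d$ bits.

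*Step 3: A code for the remainder.* Let $m_i$ be the number of outputs of vector $i$ in $Q$, and let $m=\sum_im_i$. If $m=0$ we are done. Otherwise put
$$w_i=A_iu_i:=D_i\Pi_{V_i}u_i^Q+F_iu_i^{\bar Q},\qquad \hat w_i=\hat y_i^Q-D_i^0u_i^Q.$$
The $w_i$ are independent, and the rows of $A_i$ have norm at most 1. Also,
$$\hat w_i-w_i=e_i^Q+(D_i\Pi_{V_i}^\perp-D_i^0)u_i^Q.$$

Write each $\Pi_{V_i}u_i^Q$ in an orthonormal basis of $V_i$. Let $\xi$ list all these coordinates, rounded to multiples of $\eta$. Its distribution is known and its entropy is at most $\Lambda b$.

Put $z=(\theta,\xi)$ and $f(z)=\mathbb E[\hat w\mid z]$. The blueprint and $\theta_0$ determine $f$, which we set to 0 where the conditional inside distribution is undefined. Let $p$ be the product of $q^{\otimes k}$ and the distribution of $\xi$. Then
$$\mathbb E\ln(1/p(z))\le b':=\Lambda b.$$

Conditional independence gives $f(z)=\mathbb E[\hat w\mid z,u^{\bar Q}]$. The pair $(\xi,u^{\bar Q})$ predicts $w$ with mean square error at most $\eta m$. Hence
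$$\mathbb E\|w-f(z)\|^2\le\delta:=\eta m+2\mathbb E\|e^Q\|^2+2\alpha_Q(\theta_0).$$
The numbers $\delta$ sum to $O(\eta NB)$ on each level.

*Step 4: Sharing the code.* Obtain $\bar w$ by clipping each coordinate of $w$ to $[-1/\eta,1/\eta]$ and rounding to a multiple of $\eta$. This adds mean square error $O(\eta)$ per coordinate.

Let $\beta$ be a power of two within a factor of two of $b'/\delta$. Both $b'$ and $\delta$ lie between $(N/\eta)^{-C}$ and $(N/\eta)^C$, so $\beta$ takes at most $\Lambda$ bits. Define
$$\nu_i(z)\propto p(z)\exp\Big(-\beta\sum_{j<i}\|f_j(z)-\bar w_j\|^2\Big),\qquad
\phi_i=-\ln\sum_z\nu_i(z)e^{-\beta\|f_i(z)-\bar w_i\|^2}\ge0.$$
The sum of the $\phi_i$ telescopes to $-\ln\sum_zp(z)e^{-\beta\|f(z)-\bar w\|^2}$. Keeping only the term of the true $z$ shows that $\lambda_i=\mathbb E\phi_i$ satisfies $\sum_i\lambda_i=O(b')$.

For each $i$, fix a value of $\bar w_{<i}$ for which the conditional mean of $\phi_i$ is at most $\lambda_i$. This takes $\Lambda s^d$ bits, determines $\nu_i$, and leaves $u_i$ standard Gaussian.

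Put $\Phi=300\lambda_i$, rounded up to an integer if it exceeds $1/4$. Put $a_i^2=3\Phi/\beta$. Call $u_i$ *good* if
$$\phi_i\le\Phi,\qquad \|w_i\|^2\le300m_i,\qquad \|w_i-\bar w_i\|^2\le C\eta m_i.$$
By Markov's inequality this has probability at least $0.99$.

Measure mass by the distribution of $f_i(z)$ under $\nu_i$. For good $u_i$, the mass $t$ of the closed ball of radius $a_i$ around $\bar w_i$ satisfies $e^{-\Phi}\le t+(1-t)e^{-3\Phi}$. Therefore
$$t\ge\tfrac23e^{-\Phi}. \tag{4}$$
When $\Phi=0$ we have $t=1$ directly.

*Step 5: From the code to a subspace.* We construct $U_i$ with
$$\|\Pi_{U_i}^\perp A_i\|^2=O(a_i^2+\eta m_i). \tag{5}$$

Suppose first that $\Phi\le1/4$. The balls in (4) then have mass above $1/2$, so any two meet. With probability at least $0.98$ both $u_i$ and $-u_i$ are good, and then $\|w_i\|^2=O(a_i^2+\eta m_i)$. By (G2), the choice $U_i=0$ satisfies (5). Set $n_i=0$.

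Now suppose $\Phi\ge1$. By a fixed rule, choose a maximal family of disjoint closed balls of radius $a_i$ and mass at least $\frac23e^{-\Phi}$. There are at most $\frac32e^\Phi$ of them. For good $u_i$, let $v$ be the center nearest to $\bar w_i$, which is within $2a_i$ of it. For other $u_i$, let $v=0$.

Then $\|v\|^2=O(m_i+a_i^2)$ always, and $v$ has entropy $O(\Phi)$. By (G1), $\mu_v=\mathbb E[u_i\mid v]$ satisfies $\mathbb E\|\mu_v\|^2=O(\Phi)$.

The average of $n_i=\lceil\Phi/\eta\rceil$ independent copies of $v\mu_v^{\mathsf T}$ has mean $\mathbb E[vu_i^{\mathsf T}]$ and total variance $O(\eta m_i+a_i^2)$. So some span $U_i$ of at most $n_i$ centers satisfies
$$\|\Pi_{U_i}^\perp\mathbb E[vu_i^{\mathsf T}]\|^2=O(\eta m_i+a_i^2).$$
Write
$$A_i=\mathbb E[vu_i^{\mathsf T}]+\mathbb E[1_{\rm good}(w_i-v)u_i^{\mathsf T}]+\mathbb E[1_{\rm bad}\,w_iu_i^{\mathsf T}],$$
and apply $\Pi_{U_i}^\perp$. By (G3), the second term has squared norm $O(a_i^2+\eta m_i)$. By (G3) and (G2), the third has norm at most $\frac12\|\Pi_{U_i}^\perp A_i\|$. This proves (5). Naming the centers takes $O(n_i\Phi)=O(n_i^2)$ bits.

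In both cases set $r_i=\dim V_i+n_i$. Then $\sum_ir_i\le\Lambda b$ and $\sum_ia_i^2=O(\delta)$. Finally,
$$D_i-D_i^0-\Pi_{U_i}D_i\Pi_{V_i}=(D_i\Pi_{V_i}^\perp-D_i^0)+\Pi_{U_i}^\perp D_i\Pi_{V_i}.$$
So (5) and the definition of $\delta$ give $\sum_i\operatorname{err}_i(Q)=O(\delta)$. ∎

### C. Putting the approximation together

*Proof of Theorem 6:* By (1), Lemma 10 and Markov's inequality, all but $\epsilon B$ vectors $i$ satisfy
$$\sum_Qs(Q)r_i(Q)\le\Lambda E,\qquad \sum_Q\operatorname{err}_i(Q)=O(\ell\eta N/\epsilon).$$
Fix such a vector, and open boxes as in Section VIII.

The subspaces need not be nested, so we adjust them from the bottom up. For a terminal box put $U'=U$. For an opened box $P$ other than the root, let $\Pi$ project onto the direct sum of the spaces $U'(Q)$ of its children, and put $U'(P)=\Pi U(P)$. Then
$$\|\Pi_{U'(P)}^\perp F(P)\|^2\le\|F(P)-\Pi\,\Pi_{U(P)}F(P)\|^2\le\sum_{Q\text{ child}}\|\Pi_{U'(Q)}^\perp F(Q)\|^2+\operatorname{err}_i(P).$$
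By induction, the left side is at most the total error in the subtree of $P$. Define $V'$ in the same way.

Each entry of $L_i$ lies either in the block $D$ of a terminal box or in a block $Y$ from a visited box $Q'$ to a sibling $Q$. Replace $D$ by $D^0+\Pi_UD\Pi_V$, and replace $Y$ by $\Pi_{U'(Q)}Y\Pi_{V'(Q')}$. The squared error in $Y$ is at most
$$\|\Pi_{U'(Q)}^\perp Y\|^2+\|Y\Pi_{V'(Q')}^\perp\|^2.$$
Summing over blocks counts each $\operatorname{err}_i(Q)$ at most $O(\ell)$ times. The total is $O(\ell^2\eta N/\epsilon)\le\epsilon^2N/4$.

The new matrix is specified by the tree, the terminal descriptions, and real coefficient matrices. These give the projected blocks in orthonormal bases, and each parent's bases in terms of its children's. By Lemma 9 there are at most $\Lambda E^\gamma$ bits and coefficients.

Each projected block is a product of $O(\ell)$ matrices of dimensions at most $N$. One factor has operator norm at most $\sqrt N$, and the others at most 1. Rounding the coefficients to $O(\ell)$ bits therefore adds error at most $\epsilon\sqrt N/2$. The list consists of all matrices with such a description. ∎

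### D. Real weights and neural network layers

**Corollary 11.** Consider a circuit with at most $T$ cycles and energy at most $E$ per vector, on uniform inputs $x_i\in\{\pm1\}^N$. Let each output vector $\tilde y_i$ consist of $N$ numbers, each represented by $w$ output bits as $\sum_{j=1}^w\pm2^{-j}$. Suppose that a real matrix $M$ and a number $\delta\le1$ satisfy
$$\frac1B\sum_i\mathbb E\|\tilde y_i-Mx_i\|^2\le\delta N.$$
Then, for $0<\epsilon<1$, the matrix $M$ is within $(\sqrt\delta+\epsilon)\sqrt N$ of a member of a list of logarithmic size $C(w\ell/\epsilon)^CE^\gamma$. The list depends only on $d,N,T,E,w,\epsilon$.

*Proof:* Pad the inputs to length $wN$, which at most doubles $E$. Apply Theorem 6 with $\epsilon'=\epsilon/(2\sqrt w)$. Some nonexceptional $i$ has mean square error at most $\delta N/(1-\epsilon')$. By (G3), $\mathbb E[\tilde y_ix_i^{\mathsf T}]$ is within $(\sqrt\delta+\epsilon')\sqrt N$ of $M$. It is also a combination of $w$ blocks of $L_i$ with weights $2^{-j}$. The same combination of blocks of a list member is within $\epsilon'\sqrt{wN}$ of it. ∎

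A low-energy chip for a weight matrix thus yields a lossy compression of the weights with nearly the same error.

**Corollary 12.** Fix $T$, let $N$ be odd, and let $M$ have independent uniform $\pm1$ entries. With probability $1-e^{-\Omega(N^2)}$ the following holds. If the outputs of an $(N,B,T,E)$-circuit differ from $\operatorname{sign}(Mx_i)$ in an expected fraction at most $1/10$ of positions, then $E\ge cN^{1+2/d}/\ell^C$.

*Proof:* The linear part of $\operatorname{sign}(Mx)$ is $c_NM/\sqrt N$, where $c_N\ge\sqrt{2/\pi}$ [17]. At least a fifth of the vectors have error fraction at most $1/8$. By (G3), their linear parts are within $\sqrt{N/2}$ of this matrix.

Apply Theorem 6 with $\epsilon=1/50$. Some rescaled list member $A$ satisfies $\|M-A\|\le0.93N$. This forces $A\ne0$ and $\langle M,A\rangle\ge0.36N\|A\|$. For fixed $A$, Hoeffding's inequality bounds the probability of this by $e^{-0.06N^2}$. Choose the energy threshold so that the list has at most $e^{0.03N^2}$ members, and take a union bound. ∎

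## XII. Conclusion

For a linear map in the fully parallel Thompson model, tables and batching cannot lower the energy per vector below the description length in two dimensions, or below its $5/6$ power in three, apart from factors polynomial in $\log(NT)$. Both exponents are attained.

The results have limits, which suggest the following questions.

- The three-dimensional upper bound uses a batch of $N$ vectors. For one vector and a dense random matrix, the exponent lies between $5/3$ and $2$.
- For sparse matrices of intermediate degree, we do not know whether Theorem 4 is tight in three dimensions.
- All inputs are present at the start, as in [1]. We do not treat pins that are reused over time.
- The approximate results concern one layer with uniform sign inputs. They do not cover arbitrary data distributions, or deep networks whose hidden values need not be computed.

## References

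[1] C. Blake, "Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture," arXiv:2611.07336, 2026.

[2] C. D. Thompson, "A complexity theory for VLSI," Ph.D. thesis, Carnegie-Mellon University, 1980.

[3] A. Aggarwal, A. K. Chandra, and P. Raghavan, "Energy consumption in VLSI circuits," in *Proc. STOC*, 1988.

[4] P. Grover, "Information friction and its implications on minimum energy required for communication," *IEEE Trans. Inf. Theory*, vol. 61, no. 2, 2015.

[5] C. G. Blake and F. R. Kschischang, "Energy, latency, and reliability tradeoffs in coding circuits," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[6] G. V. Kalachev, "Order of power of planar circuits implementing Boolean functions," *Discrete Math. Appl.*, vol. 24, no. 4, 2014.

[7] A. A. Efimov, "The upper estimate of the volumetric power consumption of the circuits that implement Boolean operators," *Intelligent Systems. Theory and Applications*, vol. 23, no. 2, 2019.

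[8] J. E. Savage, "Area-time tradeoffs for matrix multiplication and related problems in VLSI models," *J. Comput. Syst. Sci.*, vol. 22, 1981.

[9] L. Gianinazzi et al., "The spatial computer: A model for energy-efficient parallel computation," arXiv:2205.04934.

[10] Q. F. Stout, "Fine-grained computation in 3-space: Matrix multiplication and graph problems," arXiv:2412.14441, 2024.

[11] J. Šíma and J. Cabessa, "On energy complexity of fully-connected layers," *Neural Networks*, 2024.

[12] L. G. Wright, T. Wang, T. Onodera, and P. L. McMahon, "Physical foundation models: Fixed hardware implementations of large-scale neural networks," arXiv:2604.27911, 2026.

[13] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," in *Proc. STOC*, 2015.

[14] D. Chakraborty, L. Kamma, and K. G. Larsen, "Tight cell probe bounds for succinct Boolean matrix-vector multiplication," arXiv:1711.04467.

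[15] W. Hackbusch, B. Khoromskij, and S. A. Sauter, "On $\mathcal H^2$-matrices," in *Lectures on Applied Mathematics*, Springer, 2000.

[16] A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao, "Informational complexity and the direct sum problem for simultaneous message complexity," in *Proc. FOCS*, 2001.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] V. Vovk, "Aggregating strategies," in *Proc. COLT*, 1990.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[20] A. T. Ogielski and W. Aiello, "Sparse matrix computations on parallel processor arrays," *SIAM J. Sci. Comput.*, vol. 14, 1993.

[21] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

[22] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, vol. 9, 1990.
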